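\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mb}{\bar M}
\newcommand{\Mt}{\widetilde M}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sim}{\mathrm{Sim}}

\title{On State Resetting and the Agent-Environment Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resetting a simulator to a previously visited state can make reinforcement learning (RL) exponentially more sample efficient. Such guarantees identify the state that the simulator restores with the state in the learner's assumptions, so they depend on where the agent-environment boundary is drawn. We determine how much of the speedup survives when the boundary is uncertain. Consider any problem class that is a union of $|\Theta|$ convex sets of environments, each with a common near-optimal policy. This includes every finite model class and realizability of $Q^\star$ in any finite function class. We prove that if an algorithm solves the class with $n$ reset queries whenever the simulator keeps \emph{one} extra bit of state, then the class can be learned online, without resets, in $O(n^2\log|\Theta|)$ episodes plus the cost of evaluating a few policies. The bound is independent of the horizon and of the numbers of actions and observations, and it is tight up to logarithmic factors. A similar reduction applies to any reset algorithm that tolerates small on-policy modeling errors. Consequently, online lower bounds transfer to planners that clone the memory of an arbitrary simulator.
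\end{abstract}

\section{Introduction}\label{sec:intro}
Many successful RL methods save the state of a simulator and return to it later. Tree search does so \citep{kearns2002,kocsis2006}, as does Go-Explore \citep{ecoffet2021}. Theory suggests that this ability is very valuable. With a linear $Q^\star$ and a constant action gap, online learning needs exponentially many episodes \citep{wang2021}, while polynomially many samples suffice if states can be revisited \citep{li2021}. Resets also underlie the guarantees of \citet{weisz2021}, \citet{yin2022} and \citet{mhammedi2024}.

But which state is being restored?

\citet{jiang2019} observed that the answer depends on the \emph{agent-environment boundary}. An Atari emulator can be returned to a saved copy of its memory, or to a fresh run that has produced the same screens. An agent that plays ordinary episodes faces the same problem in both cases. An agent that resets does not, and an assumption such as $Q^\star\in\Fcal$ may be true of the screens and false of the memory. Jiang showed that the analysis of Fitted Q-Iteration can be made independent of the boundary, and singled out resetting and imitation as operations that are not. This leaves a basic question. Can a better algorithm keep the benefit of resets without knowing that they act at the right boundary?

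We answer this question for a broad family of problems at once. \emph{Up to the statistical complexity of the class, boundary-invariant resets are worth at most a quadratic speedup.} This is already true when the simulator's boundary differs from the agent's by a single bit, the learner can read that bit, and every reset uses fresh randomness (Theorem~\ref{thm:main}). The quadratic speedup can be attained (Proposition~\ref{prop:tight}). We also prove that the exponential advantage disappears at the agent's own boundary if the assumptions hold only approximately, as measured on trajectories that policies generate (Theorem~\ref{thm:robust}).

Both theorems are reductions from reset algorithms to online algorithms. They concern sample complexity and make no claim about computation. We begin with a minimal example (Section~\ref{sec:case}), state the results (Section~\ref{sec:results}), and give the analysis (Section~\ref{sec:analysis}). Section~\ref{sec:discussion} treats linear function approximation, memory cloning, imitation learning and earlier work.

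\section{Preliminaries}\label{sec:prelim}
\para{Environments}
An episode has $H$ steps. At each step the agent takes an action $a$ and receives an observation $o$, which includes the reward. Both sets are finite but may be arbitrarily large. A history is $\tau_t=(a_1,o_1,\ldots,a_t,o_t)$. We write $\emptyset$ for the empty history and $\tau ao$ for the extension of $\tau$ by one step. An environment $M$ specifies $M(o\mid\tau,a)$ for all $\tau$ and $a$. This covers both MDPs and partially observable systems.\footnote{A random initial observation is modeled by a first step at which the action has no effect.}

A deterministic policy maps histories to actions, and a randomized policy is a mixture of deterministic ones. Let $M^\pi$ be the law of $\tau_H$ under $\pi$. The return is a known function $R(\tau_H)\in[0,1]$. Its mean is $v_M^\pi$, and $v_M^\star=\max_\pi v_M^\pi$. A policy is $\epsilon$-optimal in $M$ if $v_M^\pi\ge v_M^\star-\epsilon$. An \emph{online} learner plays complete episodes, choosing its policies adaptively, and then outputs a policy.

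Let $M(\tau_t)=\prod_{i\le t}M(o_i\mid\tau_{i-1},a_i)$. A \emph{mixture} of environments is defined by $M(\tau)=\sum_j w_jM_j(\tau)$, where $w$ is a probability vector. It describes drawing a new index $j$ for each episode. A set of environments is \emph{convex} if it is closed under mixtures.

\para{Simulators and Resets}
A simulator has state $(\tau,b)$, where $b$ belongs to a finite set $B$. It is specified by an initial law for $b$ and by the law of $(o,b')$ given $(\tau,b,a)$. It is a \emph{simulator of $M$} if every policy $\pi$ generates histories with law $M^\pi$. All simulators of $M$ therefore present the same problem at the agent's boundary.

A learner with \emph{reset access} keeps a pool of snapshots and makes two kinds of queries.
\begin{itemize}
\item It may start an episode, which adds $(\emptyset,b)$ to the pool with a fresh initial $b$.
\item It may choose any snapshot $(\tau,b)$ with $|\tau|<H$ and any action $a$. The simulator draws a fresh $(o,b')$ and adds $(\tau ao,b')$ to the pool.
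\end{itemize}
The learner sees the snapshots in full, including $b$. It must output a policy on histories. We speak of \emph{exact resets} if $|B|=1$ and of a \emph{one-bit simulator} if $B=\{0,1\}$. When $M$ is an MDP with observed states, exact resets are the usual local simulator model.

\para{Problem Classes}
The learner knows a class $\Mcal$ containing the environment. Fix an accuracy $\epsilon>0$.

\begin{assumption}\label{asm:class}
$\Mcal=\bigcup_{\theta\in\Theta}\Mcal_\theta$ with $2\le|\Theta|<\infty$. Each $\Mcal_\theta$ is convex, and some policy $\pi_\theta$ is $\epsilon$-optimal in every $M\in\Mcal_\theta$.
\end{assumption}

A finite class of models satisfies the assumption with singletons. So does realizability in a finite function class $\Fcal$, with $\Theta=\Fcal$. Indeed, $Q^\star=f$ on reachable histories exactly when
\[
M(\tau)\,f(\tau,a)=\sum_o M(\tau ao)\Big(r(o)+\max_{a'}f(\tau ao,a')\Big)\qquad\text{for all }\tau,a,
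\]
where $r(o)$ is the reward and $f=0$ after the last step. These equations are linear in $M(\cdot)$, and they make the greedy policy of $f$ optimal. Typically $f$ depends only on features of the last observation. The set remains convex if the Bellman residual may be as large as $\epsilon/(2H)$, so infinite classes can be handled by covering. Note that $\Mcal$ need not admit any small cover by models.

\section{Case Study: Boundary Dependence of Resets in a Chain of Coin Flips}\label{sec:case}
\subsection{Setting and Classical Guarantee}
Let $H=k+1$, and let the environment contain an unknown password $\sigma\in\{1,\ldots,4^k\}$. The first $k$ observations are fair coin flips. If all are heads, the last of them also displays $\sigma$. At the final step the agent guesses the password and earns $1$ if it is right.

An online learner needs $\Omega(2^k)$ episodes, since it must either see $k$ heads or guess $\sigma$. With exact resets, the learner repeats each flip until it lands heads and finds $\sigma$ in $2k+1$ expected queries.

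\subsection{Illustration of Boundary Dependence}
Now implement the same environment differently. At the start of an episode, set $b=1$ with probability $2^{-k}$. If $b=1$, produce $k$ heads. If $b=0$, draw the flips one at a time from their law conditioned on not all being heads. The histories have the same law as before. Yet no sequence of resets from a snapshot with $b=0$ ever displays $\sigma$, and $\Omega(2^k)$ queries are needed again.

The example is easy because all the information lies in one known rare event that actions cannot influence. In general, information may be spread thinly over all transitions, and the informative histories may depend on the unknown environment. The bit must be compatible with every policy. Moreover, conditioning on it can magnify the differences between environments and so \emph{help} the learner. We show that one bit is nevertheless always enough.

\section{Boundary-Invariant Guarantees for Resetting}\label{sec:results}
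\subsection{One Extra Bit}
A guarantee for a reset algorithm is boundary invariant if it holds for every simulator of every $M\in\Mcal$. Our main theorem asks for much less. All proofs are in the appendices, and all $O(\cdot)$ constants are universal.

\begin{theorem}\label{thm:main}
Let $\Mcal$ satisfy Assumption~\ref{asm:class}. Suppose an algorithm makes at most $n\ge1$ queries and, on every one-bit simulator of every $M\in\Mcal$, outputs a policy that is $\epsilon$-optimal in $M$ with probability at least $9/10$. Then for every $\delta\in(0,1/2]$ there is an online algorithm that, for every $M\in\Mcal$, outputs a $5\epsilon$-optimal policy with probability at least $1-\delta$ after
\[
O\!\left(n^2\log|\Theta|\,\log\frac1\delta+\frac{1}{\epsilon^2}\log^2\frac1\delta\right)\ \text{episodes.}
\]
\end{theorem}

Conversely, an online algorithm with $T$ episodes runs on any simulator with $(H+1)T$ queries. The first term in the theorem cannot be substantially improved, even if the algorithm works on all simulators.

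\begin{proposition}\label{prop:tight}
For all integers $N\ge16$ and $C\ge2$ there is a finite class with $H=3$ and $\log|\Theta|=O(C\log^2(NC))$ such that:
\begin{enumerate}
\item an algorithm with $n=O(N\log C)$ queries finds an optimal policy with probability at least $9/10$ on every simulator;
\item every online algorithm needs $\Omega(N^2C)$ episodes to find a $1/2$-optimal policy with probability greater than $1/10$.
\end{enumerate}
\end{proposition}

Our simulators may consult the history, which the agent knows anyway. For a finite class of MDPs they need not.

\begin{proposition}\label{prop:markov}
Let $\Mcal$ be a finite class of MDPs on an observed state space $\mathcal S$ that records the time step. Theorem~\ref{thm:main} holds, with its first term multiplied by $H^3$, if the algorithm is only required to succeed on simulators that are themselves MDPs on $\mathcal S\times\{0,1\}$.
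\end{proposition}

\subsection{Assumptions That Hold Approximately}
\citet{jiang2019} advocates assumptions that are stated through averages over naturally generated data. In that spirit, define
\[
\mathrm{dist}(M,M')=\max_\pi\ \mathrm{TV}\big(M^\pi,(M')^\pi\big).
\]
Two environments at distance $\alpha$ cannot be told apart with $o(1/\alpha)$ ordinary episodes.

\begin{theorem}\label{thm:robust}
Let $\Mcal$ satisfy Assumption~\ref{asm:class}, and let $\alpha\in(0,1]$. Suppose an algorithm makes at most $n\ge1$ queries and has the following property. Whenever $M\in\Mcal$ and $\mathrm{dist}(M,M')\le\alpha$, running it with exact resets in $M'$ yields a policy that is $\epsilon$-optimal in $M$ with probability at least $9/10$.\footnote{A policy that is $(\epsilon-2\alpha)$-optimal in $M'$ is $\epsilon$-optimal in $M$, so the guarantee may also be stated in $M'$.} Then the conclusion of Theorem~\ref{thm:main} holds with $n/\alpha$ in place of $n^2$.
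\end{theorem}

\para{Comparison to Theorem~\ref{thm:main}}
Theorem~\ref{thm:robust} keeps the boundary fixed and perturbs the environment. Theorem~\ref{thm:main} keeps the environment exactly fixed and moves the boundary. An online algorithm with $T$ episodes loses at most $T\alpha$ in success probability under a perturbation of size $\alpha$. Hence, up to constant factors in the accuracy and with $\log|\Theta|$ polynomial, three notions of polynomial learnability coincide: online learning, learning with boundary-invariant resets, and learning with exact resets while tolerating inverse-polynomial errors in $\mathrm{dist}$.

\section{Analysis}\label{sec:analysis}
The online learner explores until no policy is informative about $\theta$. It then builds a simulator of its own predictive model and runs the reset algorithm on that simulator, using no further data. To justify this, we give each plausible environment a one-bit simulator that the reset algorithm cannot distinguish from the one the learner built.

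\para{Additional Notation}
For a probability vector $p$ and a nonnegative vector $q$ of total mass at most $1$, let
\[
d(p,q)=1-\sum_x\sqrt{p(x)q(x)}.
\]
If $q$ is a probability vector, then $2d(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le\KL(q\,\|\,p)$.

\subsection{Uninformative Families}
\begin{definition}
A \emph{family} consists of a distribution $\rho$ on $\Theta$ and an environment $M_\theta\in\Mcal_\theta$ for each $\theta$ in its support. Let $\Mb=\sum_\theta\rho(\theta)M_\theta$. The family is \emph{$\eta$-uninformative} if $\EE_{\theta\sim\rho}\KL(M_\theta^\pi\,\|\,\Mb^\pi)\le\eta$ for every deterministic policy $\pi$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{asm:class} hold and let $\eta\in(0,1]$. Suppose that for every $\eta$-uninformative family there is a random policy $\hat\pi$, independent of $\theta\sim\rho$, that is $\epsilon$-optimal in $M_\theta$ with probability at least $2/3$. Then the conclusion of Theorem~\ref{thm:main} holds with $1/\eta$ in place of $n^2$.
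\end{lemma}

Fix an $\eta$-uninformative family from now on, and discard each $\theta$ with $\rho(\theta)=0$. Say that $\theta$ is \emph{quiet} at $\tau$ if
\[
\Mb(\tau')>0\quad\text{and}\quad \tfrac12\le M_\theta(\tau')/\Mb(\tau')\le2\qquad\text{for every prefix $\tau'$ of $\tau$, including $\tau$.}
\]
Every $\theta$ is quiet at $\emptyset$. If $\theta$ is quiet at $\tau$, define
\begin{equation}\label{eq:h}
h_\theta(\tau,a)=1-\sum_{o:\ \theta\text{ quiet at }\tau ao}\sqrt{\Mb(o\mid\tau,a)\,M_\theta(o\mid\tau,a)}.
\end{equation}
Otherwise let $h_\theta(\tau,a)=0$. The average $h(\tau,a)=\EE_{\theta\sim\rho}h_\theta(\tau,a)$ measures how informative one transition is. Along an ordinary episode its expected total is small.

\begin{lemma}\label{lem:budget}
For every deterministic policy $\pi$,\quad $\EE_{\Mb^\pi}\sum_{t=1}^H h(\tau_{t-1},a_t)\le13\eta$.
\end{lemma}

\subsection{The One-Bit Simulator}
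Lemma~\ref{lem:budget} does not restrict a learner with resets, who can reach histories of negligible probability. We need a bound that holds at \emph{every} snapshot the learner can reach. Fix $\lambda>0$. Set $D(\tau)=1$ for complete histories, and define backward in time
\begin{equation}\label{eq:D}
N(\tau,a)=\sum_o\Mb(o\mid\tau,a)D(\tau ao),\qquad
D(\tau)=\min_a\Big(N(\tau,a)-\frac{2h(\tau,a)}{\lambda}\Big)_+ .
\end{equation}
The number $D(\tau)\in[0,1]$ will be the probability that $b=0$ given the history. It is the same for all environments.

\begin{definition}\label{def:sim}
For an environment $M$, the simulator $\Sim[M]$ starts with $b=0$ with probability $D(\emptyset)$. Given $(\tau,b,a)$, let
\[
J(o,0)=M(o\mid\tau,a)D(\tau ao),\qquad J(o,1)=M(o\mid\tau,a)\big(1-D(\tau ao)\big).
\]
Draw $U$ uniformly from $[0,D(\tau))$ if $b=0$ and from $[D(\tau),1)$ if $b=1$.\footnote{A state whose interval is empty is never reached, and its transitions may be defined arbitrarily.} Set $b'=0$ if $U<\sum_oJ(o,0)$ and $b'=1$ otherwise. Then draw $o$ with probability proportional to $J(o,b')$.
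\end{definition}

\begin{lemma}\label{lem:sim}\leavevmode
\begin{enumerate}
\item For every $M$, $\Sim[M]$ is a simulator of $M$.
\item $1-D(\emptyset)\le\frac2\lambda\max_\pi\EE_{\Mb^\pi}\sum_{t=1}^Hh(\tau_{t-1},a_t)$.
\item Suppose $D(\tau)>0$ and $\theta$ is quiet at $\tau$. Let $p$ be the law of the answer to the query $((\tau,0),a)$ in $\Sim[\Mb]$. Let $q$ be its law in $\Sim[M_\theta]$, restricted to the answers $(o,0)$ for which $\theta$ is quiet at $\tau ao$. Then, with $0/0=0$,
\[
d(p,q)\le2\lambda\,\frac{h_\theta(\tau,a)}{h(\tau,a)}.
\]
\end{enumerate}
\end{lemma}

The last part is the key step. Its right-hand side averages to at most $2\lambda$ over $\theta$, however unlikely $\tau$ is and however small $D(\tau)$ is. The slack $2h/\lambda$ in Eq.~\eqref{eq:D} makes this possible. It absorbs the first-order changes in $\sum_oJ(o,0)$ caused by replacing $\Mb$ with $M_\theta$, and its total along an episode is controlled by Lemma~\ref{lem:budget} with no factor of $H$.

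To hide $\theta$ from $n$ queries we take $\lambda$ of order $1/n$. To avoid starting any of $n$ episodes with $b=1$ we need $\eta/\lambda$ of order $1/n$. Thus $\eta$ is of order $1/n^2$, and Lemma~\ref{lem:reduce} gives Theorem~\ref{thm:main}.

\section{Further Discussions}\label{sec:discussion}
\subsection{Linear $Q^\star$ with an Action Gap}
\citet[Theorem~1 and its proof]{wang2021} construct $2^{O(d)}$ finite MDPs with bounded rewards and a common $d$-dimensional feature map. Each has a linear $Q^\star$ and a constant action gap. Every online algorithm needs $2^{\Omega(\min\{d,H\})}$ samples on one of them to find a $0.05$-optimal policy with probability $0.1$. Take $d=H$ and rescale the returns to $[0,1]$, which makes the accuracy $\Omega(1/H)$. Proposition~\ref{prop:markov} and Theorem~\ref{thm:robust} then give the following.

\begin{corollary}
On this family, an algorithm that finds a $0.01$-optimal policy with probability $9/10$ on every one-bit Markov simulator needs $2^{\Omega(H)}$ queries. If an algorithm achieves the same accuracy with $n$ exact reset queries and tolerates errors of size $\alpha$ as in Theorem~\ref{thm:robust}, then $n/\alpha\ge2^{\Omega(H)}$.
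\end{corollary}

So no algorithm can make the polynomial guarantee of \citet{li2021} boundary invariant. The argument uses the online lower bound only through its statement and the size of its hard family, and it applies in the same way to others.

\subsection{On Memory Cloning and Imitation Learning}
Cloning all the memory of a program also clones its random seed. The resulting simulator is \emph{deterministic}: only the initial $b$ is random. This is the representation of \citet{ng2000}, called boundary~0 by \citet{jiang2019}.

\begin{corollary}\label{cor:clone}
Theorem~\ref{thm:main} also holds for an algorithm that does not read $b$ and succeeds on every deterministic simulator of every $M\in\Mcal$.
\end{corollary}

One might hope to compensate with an expert that plans at the simulator's boundary. \citet{jiang2019} showed that the demonstrations of such an expert can be useless, and his construction combines with our theorem. Let $M^+$ be $M$ followed by one step with the actions \emph{keep} and \emph{flip}. A bit $y$ is drawn with mean $(1+R(\tau_H))/2$, and the new return is $y$ for \emph{keep} and $1-y$ for \emph{flip}. At the agent's boundary \emph{keep} is always optimal, so $M^+$ is the original task with rescaled values.

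\begin{corollary}\label{cor:expert}
Give an algorithm $n$ reset queries and unlimited access to the optimal $Q$-values of the simulator and to an optimal policy for it, with ties broken arbitrarily. Suppose it outputs an $\epsilon/2$-optimal policy with probability $9/10$ on every one-bit simulator of $M^+$, for every $M\in\Mcal$. Under Assumption~\ref{asm:class}, the conclusion of Theorem~\ref{thm:main} holds for $\Mcal$.
\end{corollary}

\subsection{Discard Resets?}
The theorems concern guarantees that hold for all implementations of an environment. A particular simulator may be far more useful than the ones we construct. The lesson is that a superpolynomial gain must rest on knowledge of what the simulator restores, or on structure that makes $\log|\Theta|$ large, as in Proposition~\ref{prop:tight}.

The work of \citet{mhammedi2024} illustrates the first option. They combine $Q^\star$-realizability with coverability \citep{xie2023} and reset the Markov state. If the agent observes only rewards and the values of the functions in $\Fcal$, their class satisfies Assumption~\ref{asm:class} with $\Theta=\Fcal$, because disjoint unions of MDPs preserve both conditions. A guarantee for all simulators would therefore imply an online guarantee. Their own guarantee is unaffected, since it resets to the coverable state and not to the agent's history.

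\subsection{Related Results and Techniques}
Access protocols have been compared for particular problems by \citet{wang2021}, \citet{jia2023}, \citet{krishnamurthy2025} and \citet{li2026}. \citet{jiang2025} studies how to select an approximate belief sampler in order to reset a simulator with latent variables. We know of no earlier general reduction from resets to online learning.

Lemma~\ref{lem:reduce} follows the established method of bounding information gain and applying minimax duality \citep{russo2016,lattimore2019}. Uninformative families play the role of the hard instances for the decision-estimation coefficient \citep{foster2021}. The use of convex sets of models appears in \citet{foster2022} and \citet{liu2025}. Lemma~\ref{lem:change} below is a form of the subadditivity of squared Hellinger distance \citep{jayram2009}. From $b=0$, the simulator $\Sim[\Mb]$ is a Doob-type transform of $\Mb$. Our contributions are the recursion~\eqref{eq:D}, the uniform bound in Lemma~\ref{lem:sim}, and the resulting reductions.

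\appendix

\section{Proofs of Section~\ref{sec:analysis}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reduce}}]
Assign to each $M\in\Mcal$ an index $\theta$ with $M\in\Mcal_\theta$. Let $T=\lceil4\log|\Theta|/\eta\rceil$.

\emph{A known prior.} Suppose first that $M$ is drawn from a known prior with finite support. Given the data so far, let $\rho$ be the posterior of $\theta$. Let $M_\theta$ be the mixture of environments under the posterior given $\theta$. It belongs to $\Mcal_\theta$ by convexity. If the next episode uses $\pi$, its conditional mutual information with $\theta$ is $\EE_{\theta\sim\rho}\KL(M_\theta^\pi\|\Mb^\pi)$.

The learner plays a policy for which this quantity exceeds $\eta$, as long as there is one, for at most $T$ episodes. By the chain rule, the expected sum of these quantities is at most $\log|\Theta|$. So with probability at least $1-\log|\Theta|/(T\eta)\ge3/4$ it stops at an $\eta$-uninformative family. It then draws $\hat\pi$ as in the hypothesis and outputs a deterministic policy $\tilde\pi$ sampled from the mixture $\hat\pi$. Otherwise it outputs any policy.

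Condition on the data, on $\theta$ and on $\hat\pi$, and suppose $\hat\pi$ is $\epsilon$-optimal in $M_\theta$. We have $v_M^\star\le v_M^{\pi_\theta}+\epsilon$, and the value of a fixed policy is linear in $M$. Hence
\[
\EE\big[v_M^\star-v_M^{\tilde\pi}\big]\le\epsilon+v_{M_\theta}^{\pi_\theta}-v_{M_\theta}^{\hat\pi}\le2\epsilon .
\]
By Markov's inequality, $\tilde\pi$ is $4\epsilon$-optimal in $M$ with conditional probability at least $1/2$. The overall success probability is at least $\frac34\cdot\frac23\cdot\frac12=\frac14$.

\emph{Removing the prior.} There are finitely many deterministic learners that use at most $T$ episodes and output a deterministic policy. For each $M$, the distributions over these learners that succeed in $M$ with probability at least $1/4$ form a closed subset of a simplex. By the minimax theorem for finite games and the previous step, any finitely many of these subsets intersect. By compactness they all do. So one randomized learner succeeds with probability at least $1/4$ in every $M\in\Mcal$.

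\emph{Boosting the confidence.} Run that learner $k=\lceil4\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some output is $4\epsilon$-optimal. Evaluate each output on $\lceil2\epsilon^{-2}\log(4k/\delta)\rceil$ new episodes. By Hoeffding's inequality, all estimates are within $\epsilon/2$ with probability at least $1-\delta/2$. The empirically best output is then $5\epsilon$-optimal.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
Fix $\theta$ and let $K=\KL(M_\theta^\pi\|\Mb^\pi)$. All sums below range over histories whose actions agree with $\pi$. If $\theta$ is quiet at $\tau$, then
\[
h_\theta(\tau,a)=d\big(\Mb(\cdot\mid\tau,a),M_\theta(\cdot\mid\tau,a)\big)+\sum_{o:\ \theta\text{ not quiet at }\tau ao}\sqrt{\Mb(o\mid\tau,a)M_\theta(o\mid\tau,a)},
\]
and $\Mb(\tau)\le2M_\theta(\tau)$. Since $2d\le\KL$, the first terms contribute at most
\[
\sum_{\tau}M_\theta(\tau)\,\KL\big(M_\theta(\cdot\mid\tau,\pi(\tau))\,\big\|\,\Mb(\cdot\mid\tau,\pi(\tau))\big)=K
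\]
to $\EE_{\Mb^\pi}\sum_th_\theta(\tau_{t-1},a_t)$.

Let $L$ be the set of histories $\tau'$ with $\Mb(\tau')>0$ at which $\theta$ first ceases to be quiet. No member of $L$ is a prefix of another, so they define disjoint events. By data processing,
\begin{equation}\label{eq:L}
\sum_{\tau'\in L}\Big(\sqrt{\Mb(\tau')}-\sqrt{M_\theta(\tau')}\Big)^2\le2d(\Mb^\pi,M_\theta^\pi)\le K .
\end{equation}
If $x>0$ and $y/x\notin[1/2,2]$, then
\begin{equation}\label{eq:elementary}
\max\big\{x,\sqrt{2xy}\big\}\le12(\sqrt x-\sqrt y)^2,
\end{equation}
because both ratios to $(\sqrt x-\sqrt y)^2$ are at most $2/(\sqrt2-1)^2<12$. At a quiet history, $\Mb(\tau)\le\sqrt{2\Mb(\tau)M_\theta(\tau)}$. So the second terms contribute at most $\sum_{\tau'\in L}\sqrt{2\Mb(\tau')M_\theta(\tau')}\le12K$. The total is at most $13K$, and averaging over $\theta$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sim}}]
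(1) Fix a deterministic policy. We show by induction that its histories have the law prescribed by $M$ and that $\Pr[b=0\mid\tau]=D(\tau)$. This holds at $\emptyset$. If it holds at $\tau$, then $U$ is uniform on $[0,1)$ given $\tau$. Hence $(o,b')$ has law $J$ given $\tau$, which is the claim for the next step.

(2) By Eq.~\eqref{eq:D},
\[
1-D(\tau)\le\max_a\Big\{\frac{2h(\tau,a)}{\lambda}+\sum_o\Mb(o\mid\tau,a)\big(1-D(\tau ao)\big)\Big\}.
\]
Unroll this along the policy that takes a maximizing action, and use $1-D=0$ on complete histories.

(3) We omit $(\tau,a)$ from the notation and write $D=D(\tau)$, $D_o=D(\tau ao)$ and $N_\theta=\sum_oM_\theta(o)D_o$. Let $I_o$ indicate that $\theta$ is quiet at $\tau ao$. Since $0<D\le N$, Definition~\ref{def:sim} gives
\[
p(o,0)=\frac{\Mb(o)D_o}{N},\qquad q(o,0)=\frac{M_\theta(o)D_oI_o}{\max\{D,N_\theta\}},
\]
and neither has mass on $b'=1$. If $h=0$, then $h_\theta=0$, so $M_\theta(o)I_o=\Mb(o)$ for all $o$ and $p=q$. Assume $h>0$ and put $\gamma=h/(\lambda N)$. Since $D>0$, Eq.~\eqref{eq:D} gives
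\begin{equation}\label{eq:gamma}
\gamma<\tfrac12\qquad\text{and}\qquad D\le(1-2\gamma)N\le(1-\gamma)^2N .
\end{equation}

Let $G=\sum_oD_oI_o\sqrt{\Mb(o)M_\theta(o)}$. The numbers $\frac12(\Mb(o)+M_\theta(o))-I_o\sqrt{\Mb(o)M_\theta(o)}$ are nonnegative and sum to $h_\theta$. Multiplying them by $D_o\le1$ gives the first inequality below, and Cauchy--Schwarz gives the second:
\begin{equation}\label{eq:G}
\tfrac12(N+N_\theta)-h_\theta\le G\le\sqrt{NN_\theta}.
\end{equation}
Also, by Eq.~\eqref{eq:gamma},
\begin{equation}\label{eq:first}
\frac{2h_\theta}{N}=2\gamma\lambda\,\frac{h_\theta}{h}\le\lambda\,\frac{h_\theta}{h}.
\end{equation}
If $N_\theta=0$, then Eq.~\eqref{eq:G} gives $2h_\theta/N\ge1$, and the claim follows from Eq.~\eqref{eq:first}. Otherwise
\[
1-d(p,q)=\frac{G}{\sqrt{NN_\theta}}\cdot\min\Big\{1,\sqrt{N_\theta/D}\Big\}.
\]
Both factors lie in $[0,1]$. It therefore suffices to show that each is at least $1-\lambda h_\theta/h$.

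For the first factor, Eqs.~\eqref{eq:G} and \eqref{eq:first} give
\[
\frac{G}{\sqrt{NN_\theta}}\ge\frac{2G}{N+N_\theta}\ge1-\frac{2h_\theta}{N}\ge1-\lambda\,\frac{h_\theta}{h}.
\]
For the second, let $s=\sqrt{2h_\theta/N}$. Eq.~\eqref{eq:G} implies $(\sqrt N-\sqrt{N_\theta})^2\le2h_\theta$, so $\sqrt{N_\theta}\ge(1-s)\sqrt N$. Using Eq.~\eqref{eq:gamma} and $s-\gamma\le s^2/(4\gamma)$,
\[
1-\sqrt{N_\theta/D}\le1-\frac{\sqrt{N_\theta}}{(1-\gamma)\sqrt N}\le\frac{s-\gamma}{1-\gamma}\le\frac{s^2}{2\gamma}=\lambda\,\frac{h_\theta}{h}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:robust}}\label{app:main}

\begin{lemma}\label{lem:change}
Let $P$ and $Q$ be laws of a sequence $w=(w_1,\ldots,w_n)$ over a finite set. Let $p_i$ be the conditional law of $w_i$ given $w_{<i}$ under $P$. Let $q_i(\cdot\mid w_{<i})$ be nonnegative vectors of mass at most $1$ such that $Q(w)\ge\prod_iq_i(w_i\mid w_{<i})$ for all $w$. Put $\kappa=\EE_P\sum_id(p_i,q_i)$. Then $P(E)\le e\,Q(E)+44\kappa$ for every event $E$.
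\end{lemma}

\begin{proof}
Work under $P$. Let $d_i=d(p_i,q_i)$ and $y_i=1-\sqrt{q_i(w_i)/p_i(w_i)}$. Then $\EE[y_i\mid w_{<i}]=d_i$ and $\EE[y_i^2\mid w_{<i}]\le2d_i$. Define
\[
Y=\sum_i(d_i+y_i^2),\qquad Z=\sum_i(y_i-d_i).
\]
We have $\EE Y\le3\kappa$. Since $Z$ is a sum of martingale differences, $\EE Z^2\le2\kappa$. By Markov's and Chebyshev's inequalities, $Y\le1/4$ and $Z\le1/4$ except with probability $12\kappa+32\kappa$.

When both bounds hold, every $|y_i|\le1/2$, so $\log(1-y_i)\ge-y_i-y_i^2$. Therefore
\[
\log\frac{Q(w)}{P(w)}\ge2\sum_i\log(1-y_i)\ge-2(Y+Z)\ge-1 .
\]
Summing over such $w\in E$ completes the proof.
\end{proof}

In both proofs below, set $\lambda=1/(2000n)$. By truncating and padding, we may assume that the given algorithm makes exactly $n$ queries and outputs a policy on any simulator.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\eta=\lambda^2/13$ and fix an $\eta$-uninformative family. Let $\hat\pi$ be the output of the algorithm on $\Sim[\Mb]$. It is independent of $\theta\sim\rho$. We verify the hypothesis of Lemma~\ref{lem:reduce}.

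Fix the internal randomness of the algorithm, so that each query is a function of the earlier answers. Let $P$ and $Q_\theta$ be the laws of the answers under $\Sim[\Mb]$ and $\Sim[M_\theta]$. Call a sequence of answers \emph{clean} for $\theta$ if every snapshot in it has $b=0$ and a history at which $\theta$ is quiet.

After a clean sequence, let $q_i$ be the conditional law of the next answer under $Q_\theta$, restricted to answers that keep the sequence clean. After any other sequence, let $q_i=p_i$. Then $\prod_iq_i$ equals $Q_\theta(w)$ if $w$ is clean and equals $0$ otherwise, so Lemma~\ref{lem:change} applies.

Fix a sequence $w_{<i}$ of positive probability under $P$. If it is not clean for $\theta$, then $d(p_i,q_i)=0$. If it is clean, there are two cases.
\begin{itemize}
\item The next query starts an episode. By Lemmas~\ref{lem:budget} and \ref{lem:sim}(2), $d(p_i,q_i)=1-D(\emptyset)\le26\eta/\lambda=2\lambda$.
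\item The next query is $((\tau,0),a)$. Since this snapshot was reached, $D(\tau)>0$. By Lemma~\ref{lem:sim}(3), $d(p_i,q_i)\le2\lambda h_\theta(\tau,a)/h(\tau,a)$.
\end{itemize}
The query does not depend on $\theta$, so the average of $d(p_i,q_i)$ over $\theta\sim\rho$ is at most $2\lambda$. Hence the average of $\kappa$ is at most $2\lambda n$.

By Lemma~\ref{lem:sim}(1), $\Sim[M_\theta]$ is a one-bit simulator of $M_\theta\in\Mcal$. The algorithm therefore fails on it with probability at most $1/10$. Apply Lemma~\ref{lem:change} to the event that the output is not $\epsilon$-optimal in $M_\theta$. Averaging over $\theta$ and the internal randomness gives
\begin{equation}\label{eq:final}
\Pr[\hat\pi\text{ is not $\epsilon$-optimal in }M_\theta]\le\frac e{10}+88\lambda n<\frac13 .
\end{equation}
Lemma~\ref{lem:reduce} now applies with $1/\eta=O(n^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:robust}}]
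Let $\eta=\alpha\lambda/26$ and fix an $\eta$-uninformative family. Call a pair $(\tau,a)$ \emph{hot} if $h(\tau,a)>\lambda$. Define $M'_\theta$ to follow $M_\theta$ until the first hot pair $(\tau,a)$ of the episode. If $\theta$ is quiet at that $\tau$, then $M'_\theta$ follows $\Mb$ for this and all later transitions. Otherwise it continues to follow $M_\theta$.

Under any deterministic policy $\pi$, the environments $M_\theta$ and $M'_\theta$ can be coupled to agree until the switch. A switch occurs only at a history with $M_\theta(\tau)\le2\Mb(\tau)$. By Lemma~\ref{lem:budget} and Markov's inequality, its probability is at most
\[
2\,\Mb^\pi[\text{some pair is hot}]\le26\eta/\lambda=\alpha .
\]
Thus $\mathrm{dist}(M_\theta,M'_\theta)\le\alpha$. With exact resets in $M'_\theta$, the algorithm's output is therefore $\epsilon$-optimal in $M_\theta$ with probability at least $9/10$.

Let $\hat\pi$ be its output with exact resets in $\Mb$. Let $P$ and $Q_\theta$ be the laws of the answers under $\Mb$ and $M'_\theta$. Now call a sequence \emph{clean} if $\theta$ is quiet at every snapshot whose history contains no hot pair, and define $q_i$ as before.

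Consider a query after a clean sequence. Starting an episode gives $d(p_i,q_i)=0$. Suppose the query is $(\tau,a)$ and that this pair, or an earlier pair in $\tau$, is hot. Every prefix of $\tau$ is a snapshot, so $\theta$ was quiet at the first hot pair. The two conditional laws then agree and the sequence stays clean, so again $d(p_i,q_i)=0$. In the remaining case $d(p_i,q_i)=h_\theta(\tau,a)$, whose average over $\theta$ is $h(\tau,a)\le\lambda$.

Eq.~\eqref{eq:final} follows as before, and Lemma~\ref{lem:reduce} applies with $1/\eta=O(n/\alpha)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
Let $k=\lceil\log_2C\rceil+4$, $T=\lfloor kN^2C/200\rfloor$ and $m=20(T+4)$. An environment consists of a password $\sigma\in\mathbb Z_m$ and, for each $c\in[C]$ and $i\in[k]$, a position $j(c,i)\in[N]$ and a share $z(c,i)\in\mathbb Z_m$. We require $\sum_iz(c,i)=\sigma$ for every $c$. An episode has three steps.
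\begin{enumerate}
\item The agent observes each context $c\in[C]$ with probability $1/(NC)$, and otherwise observes $\bot$.
\item It probes a pair $(i,j)\in[k]\times[N]$. It observes $z(c,i)$ if $c\ne\bot$ and $j=j(c,i)$, and otherwise observes $\bot$.
\item It guesses an element of $\mathbb Z_m$ and earns $1$ if the guess is $\sigma$.
\end{enumerate}
The optimal value is $1$, and $\log|\Theta|\le Ck\log(Nm)=O(C\log^2(NC))$.

\para{Upper bound}
Run the first step of $3N$ episodes. With probability at least $1-e^{-3}>9/10$, some context $c\ne\bot$ appears. From that snapshot, probe all $kN$ pairs and add up the shares. In $M$ the answer to a probe is determined by the history, so every simulator of $M$ returns the same answers. This uses at most $(k+6)N$ queries.

\para{Lower bound}
Draw the environment uniformly at random, and let an online learner play $T$ episodes. Compare this with a second game in which all shares are independent and uniform, independently of $\sigma$, and all rewards are $0$. In the real game, any $k-1$ shares of a context are also independent and uniform given $\sigma$. So the games can be coupled to agree until the learner finds all $k$ shares of some context or guesses $\sigma$. We bound these events in the second game.

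Fix $c$ and put $x=kN/16\ge k$. The number of visits to $c$ is binomial with mean at most $kN/200$. By Chernoff's bound, it exceeds $x$ with probability at most $(16e/200)^x\le4^{-k}$.

After the last episode, let the learner probe all remaining pairs of context $c$ in a fixed order. Let $g_i$ be the number of distinct positions probed for $(c,i)$ up to and including $j(c,i)$. Fix all randomness other than the positions of context $c$. The run can be reconstructed from $(g_1,\ldots,g_k)$, so the map from these positions to $(g_1,\ldots,g_k)$ is a bijection of $[N]^k$. Hence $(g_1,\ldots,g_k)$ is uniform, and
\[
\Pr\Big[\sum_ig_i\le x\Big]\le\binom{\lfloor x\rfloor}{k}N^{-k}\le(e/16)^k\le4^{-k}.
\]
Thus some context is completed during the $T$ episodes with probability at most $2C\,4^{-k}\le1/128$.

In the second game the learner's data are independent of $\sigma$. Its guesses hit $\sigma$ with probability at most $T/m$. Since $1/N\le1/16$, an output policy of value at least $1/2$ must guess $\sigma$ with probability at least $1/4$ when the first observation is $\bot$. A given policy does so for at most four passwords. The success probability is therefore at most $1/128+(T+4)/m<1/10$. \qed

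\section{Proof of Proposition~\ref{prop:markov}}
Take the sets $\Mcal_\theta$ to be singletons, so every $M_\theta$ is an MDP. The proofs of Lemma~\ref{lem:sim} and Theorem~\ref{thm:main} use the particular choice of $\Mb$ and of the quiet histories only through Lemma~\ref{lem:budget}. We replace $\Mb$ by an MDP $\Mt$, declare every $\theta$ quiet everywhere, and prove a substitute for that lemma.

For each $(s,a)$, let $\Mt(\cdot\mid s,a)$ minimize $\EE_{\theta\sim\rho}\,d(p,M_\theta(\cdot\mid s,a))$ over probability vectors $p$. Let $g(s,a)$ be the minimum. This is the new function $h$. The new $D(\tau)$ in Eq.~\eqref{eq:D} depends only on the last state of $\tau$, so each $\Sim[M_\theta]$ is an MDP on $\mathcal S\times\{0,1\}$. It remains to show that
\begin{equation}\label{eq:markov}
\EE_{\Mt^\pi}\sum_{t=1}^Hg(s_{t-1},a_t)\le450H^3\eta\qquad\text{for every deterministic }\pi,
\end{equation}
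after which the proof of Theorem~\ref{thm:main} applies with $\eta=\lambda^2/(450H^3)$.

In the rest of this proof, $\Mb$, $h$ and ``quiet'' have their original meanings. For a history $\tau$ ending in $s$, put
\[
u(\tau,a)=\EE_{\theta\sim\rho}\,d\big(\Mb(\cdot\mid\tau,a),M_\theta(\cdot\mid s,a)\big).
\]
Then $g(s,a)\le u(\tau,a)\le h(\tau,a)+\rho\{\theta\text{ is not quiet at }\tau\}$. By Eqs.~\eqref{eq:L} and \eqref{eq:elementary}, the last term has mean at most $12\eta$ under $\Mb^\pi$ at each step. With Lemma~\ref{lem:budget}, this gives $\EE_{\Mb^\pi}\sum_tu(\tau_{t-1},a_t)\le25H\eta$.

The function $\sqrt d$ is a metric on probability vectors. The triangle inequality through $M_\theta$, averaged over $\theta$, gives
\[
d\big(\Mb(\cdot\mid\tau,a),\Mt(\cdot\mid s,a)\big)\le2u(\tau,a)+2g(s,a)\le4u(\tau,a).
\]
Let $P_t$ be the law of an episode that follows $\Mb$ for $t$ steps and $\Mt$ afterwards. Then $d(P_{t-1},P_t)\le4\EE_{\Mb^\pi}u(\tau_{t-1},a_t)$. By the triangle inequality and Cauchy--Schwarz,
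\[
d(\Mb^\pi,\Mt^\pi)\le H\sum_{t=1}^Hd(P_{t-1},P_t)\le100H^2\eta .
\]
Finally, use $y\le2x+2(\sqrt x-\sqrt y)^2$ and $0\le\sum_tg\le H$ to obtain
\[
\EE_{\Mt^\pi}\sum_tg\le2\,\EE_{\Mb^\pi}\sum_tg+4H\,d(\Mb^\pi,\Mt^\pi)\le50H\eta+400H^3\eta ,
\]
which proves Eq.~\eqref{eq:markov}. \qed

\section{Proofs of Corollaries~\ref{cor:clone} and \ref{cor:expert}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:clone}}]
Given a one-bit simulator of $M$, draw an initial snapshot and then, recursively and independently, one successor for every snapshot and action. Using this finite tree as the extra state defines a deterministic simulator of $M$. We can emulate it by querying the one-bit simulator the first time a snapshot-action pair is requested and repeating the stored answer afterwards. Running the given algorithm on this emulation satisfies the hypothesis of Theorem~\ref{thm:main}.
\end{proof}

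\begin{proof}[\textbf{Proof of Corollary~\ref{cor:expert}}]
Given a one-bit simulator of $M$, overwrite its bit by $y$ at the end of step $H$. This defines a one-bit simulator of $M^+$, which we can emulate because the law of $y$ is a known function of the history.

A policy that reads the bit earns $1$ at the last step, whatever happened earlier. So all optimal $Q$-values before the last step equal $1$, and always choosing the first action there is optimal. At the last step, the optimal values and actions are determined by $y$. We can therefore answer every expert query ourselves.

If a policy for $M^+$ follows $\pi$ for the first $H$ steps, its value is at most $(1+v_M^\pi)/2$, while $v^\star_{M^+}=(1+v_M^\star)/2$. An $\epsilon/2$-optimal output thus gives an $\epsilon$-optimal policy in $M$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
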